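# A Least Squares Proof of the Max-Flow Min-Cut Theorem of Strang's Type

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Strang [9] considered a form of the max-flow min-cut theorem of Ford and Fulkerson [3] in which supplies and demands are distributed over the nodes in fixed proportions. Muku and Yamasaki [7] proved it in detail on a finite network. They extended it to a locally finite infinite network, for flows and demands of finite support. The aim of this note is a short proof of both results. It uses only the existence of a minimum of a continuous function on a finite dimensional box, and the diagonal process.

Our notation is close to that of [7]. Let $G=\{X,Y,K\}$ be a locally finite graph without self-loops, whose node set $X$ and arc set $Y$ are finite or countable. The incidence number $K(x,y)$ is $1$ if $x$ is the terminal node of $y$, $-1$ if $x$ is its initial node, and $0$ otherwise. Connectedness, which is assumed in [7], will not be needed. A capacity is a function $C:Y\to[0,\infty)$.

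Write $L_0(X)$ and $L_0(Y)$ for the spaces of finitely supported real functions on $X$ and on $Y$, and $Sg$ for the support of $g$. For $w\in L_0(Y)$, define $\partial w\in L_0(X)$ by

$$\partial w(x)=\sum_{y\in Y}K(x,y)w(y).$$

For $A\subset X$, let $\varphi_A$ be its characteristic function and $Q(A)$ the cut consisting of the arcs with exactly one end in $A$. For $g\in L_0(X)$ and $Q\subset Y$, put

$$g(A)=\sum_{x\in A}g(x),\qquad C(Q)=\sum_{y\in Q}C(y)\in[0,\infty].$$

Throughout, $f$ is a fixed function such that

(1.1) $\quad f\in L_0(X),\quad f\neq0,\quad f(X)=0.$

The max-flow problem and the min-cut problem are the following:

(1.2) Find $M=\sup\{t;\ \partial w=tf \text{ for some } w\in L_0(Y) \text{ with } |w|\le C \text{ on } Y\}$.

(1.3) Find $M^*=\inf\{C(Q(A))/|f(A)|;\ A\subset X,\ f(A)\neq0\}$.

A set $A$ with $f(A)\ne0$ is nonempty and proper by (1.1). Thus $M$ and $M^*$ are the values denoted in [7] by $M(\mathbf F_0(f);C)$ and $M^*(\mathbf U(f);C)$. We shall prove Theorems 3.5 and 1.1 of [7], which together read as follows.

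**THEOREM 1.1.** *Let $G$ and $C$ be as above and let $f$ satisfy (1.1). Then $M=M^*$, and Problem (1.3) has an optimal solution. If $G$ is finite, then Problem (1.2) has an optimal solution as well.*

The proof in [7] applies linear programming duality on a finite network. It passes from potentials to cuts by a discrete coarea formula, and then follows both values along an exhaustion of $G$. Alternatively, the finite case can be obtained from Gale's supply-demand theorem [5]. That theorem is usually proved by adjoining a source and a sink and using augmenting paths. A standard direct proof of such feasibility theorems minimizes the total absolute imbalance, and then takes the nodes reachable in a residual graph (cf. [8; Theorem 11.2]). On either route the passage to an infinite network remains to be done.

We minimize the sum of the *squares* of the imbalances instead. The nodes with unmet demand then determine the required cut, as one sees by varying the flow on a single arc. No duality theorem, coarea formula, auxiliary network or path enters the proof, and the finite case is not needed as an intermediate step.

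The ideas have precedents. Reading a minimizing set from the signs of a point of least norm is Fujishige's method [4] for submodular functions; see [6] for cut functions. There the norm is minimized over the base polytope, whose description in terms of flows is Gale's theorem itself. We minimize over the arc values directly, so that this description is not required. Balancing along single arcs with a quadratic potential occurs in the algorithm of Awerbuch and Leighton [2]. The diagonal process is the one used in [7; Lemma 3.4]. What we offer is the short proof obtained by putting these ideas together, and no result of the cited papers is used in it. For two-terminal flows of infinite support, which we do not treat, see [1].

## 2. Least squares on a finite set of arcs

For $A\subset X$, put $K(A,y)=\sum_{x\in A}K(x,y)$. This number is $\pm1$ if $y\in Q(A)$ and $0$ otherwise. Interchanging two finite sums, we have

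(2.1) $\quad\displaystyle \partial w(A)=\sum_{y\in Q(A)}K(A,y)\,w(y)\qquad\text{for } w\in L_0(Y).$

In particular $\partial w(X)=0$.

**LEMMA 2.1.** $0\le M\le M^*<\infty$.

PROOF. If $w\in L_0(Y)$, $|w|\le C$ and $\partial w=tf$, then (2.1) gives $|t|\,|f(A)|\le C(Q(A))$ for every $A$. Hence $M\le M^*$. The choice $w=0$ shows $M\ge0$, and the choice $A=\{x\}$ with $f(x)\ne0$ shows $M^*<\infty$. ∎

The next lemma is the main step.

**LEMMA 2.2.** *For every $t>M$ and every finite set $Z\subset Y$, there is a set $A\subset X$ such that*

$$C(Q(A)\cap Z)<t\,f(A).$$

PROOF. The functions $w$ with $|w|\le C$ on $Z$ and $w=0$ on $Y-Z$ form a compact box. Choose $w$ in this box so as to minimize

$$\sum_{x\in X}u(x)^2,\qquad\text{where } u=tf-\partial w .$$

Only $Sf$ and the ends of the arcs of $Z$ contribute to this sum, so it is a polynomial in $w$ and the minimum exists. We have $u\neq0$ because $t>M$, and $u(X)=0$ by (1.1) and (2.1). Therefore $A=\{x\in X;\ u(x)>0\}$ is nonempty and $u(A)>0$.

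Let $y\in Q(A)\cap Z$ have ends $a\in A$ and $b\notin A$, and suppose that $K(A,y)w(y)<C(y)$. For small $\varepsilon>0$ we can add $\varepsilon K(A,y)$ to $w(y)$ without leaving the box. This lowers $u(a)$ by $\varepsilon$, raises $u(b)$ by $\varepsilon$ and leaves the other values of $u$ unchanged. The sum of squares changes by

$$2\varepsilon\,[\,\varepsilon-u(a)+u(b)\,],$$

which is negative for small $\varepsilon$ since $u(a)>0\ge u(b)$. This contradicts the choice of $w$. Hence $K(A,y)w(y)=C(y)$ for all $y\in Q(A)\cap Z$, and (2.1) yields

$$C(Q(A)\cap Z)=\partial w(A)=tf(A)-u(A)<tf(A).\qquad ∎$$

## 3. Max-flow min-cut theorem on finite and infinite networks

PROOF OF THEOREM 1.1. Take finite sets $Y_1\subset Y_2\subset\cdots$ with union $Y$, and let $A_n$ be given by Lemma 2.2 for $t=M+1/n$ and $Z=Y_n$. By the diagonal process, there are a set $A\subset X$ and a subsequence along which, for each node $x$, we eventually have $\varphi_{A_n}(x)=\varphi_A(x)$.

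Fix $m$. For all large $n\ge m$ in the subsequence, $\varphi_{A_n}$ and $\varphi_A$ agree on the finite set made up of $Sf$ and the ends of the arcs of $Y_m$. For these $n$,

$$0\le C(Q(A)\cap Y_m)\le C(Q(A_n)\cap Y_n)<(M+1/n)\,f(A).$$

The strict inequality shows that $f(A)>0$. Letting $n\to\infty$ and then $m\to\infty$, we get $C(Q(A))\le Mf(A)$. Together with Lemma 2.1, this gives

$$M^*\le C(Q(A))/f(A)\le M\le M^*.$$

Thus $M=M^*$, and $A$ is an optimal solution of Problem (1.3).

If $G$ is finite, the pairs $(w,t)$ with $|w|\le C$ and $\partial w=tf$ form a nonempty closed set in a finite dimensional space. This set is bounded because $f\ne0$. Hence the supremum in (1.2) is attained. ∎

**REMARK 3.1.** The finiteness of $G$ cannot be omitted from the last assertion. Consider the ladder with nodes $a_n,b_n$ $(n\ge1)$. Give capacity $2$ to the arcs $a_na_{n+1}$ and $b_nb_{n+1}$, give capacity $2^{-n}$ to the rung $a_nb_n$, and let $f=\varphi_{\{b_1\}}-\varphi_{\{a_1\}}$. The set of all rungs is a cut of capacity $1$, and every other cut separating $a_1$ from $b_1$ has capacity at least $2$. Hence $M=M^*=1$. On the other hand, (2.1) with $A=\{b_1,b_2,\dots\}$ shows that $t<1$ for every feasible $w\in L_0(Y)$, since $w$ vanishes on all but finitely many rungs.
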